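# Resolution and sample size thresholds for networks of asymmetric dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pairwise asymmetries in dependence are often read as the arrows of an influence network. All of them come from one joint distribution, so they constrain each other. We quantify this constraint for the checkerboard measure *qad*. For almost every orientation of the pairs among $d$ variables, no distribution has a mean asymmetry along the arrows above $20\sqrt{N/d}$ at resolution at most $N$. For large $N\le d$ and every orientation, copulas built from Reed–Muller codes attain this bound up to a factor $N^{o(1)}$.

For tie-free data and the default resolution, the critical sample size is $d^2$. If $n\le d^{2-\delta}$, almost every network can be reported only with polynomially small mean asymmetry. If $n\ge d^{2+\delta}$ and $d$ is large, every network is reported with all asymmetries at least a negative power of $\log d$, for a suitable population and with high probability. For the Paley network, Chatterjee's sample coefficient has polynomially small mean asymmetry at every polynomial sample size, and *qad* needs superpolynomial resolution to reach any fixed level above $3/8$. For a chain of fixed length $d\ge3$, the best simultaneous asymmetry is $1-\Theta(N^{-1/d})$.

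**Introduction**

A directed dependence measure assigns two numbers to a pair of variables, and their difference gives the pair a direction. Junker, Griessenberger and Trutschnig (1) made this idea practical with *qad*, which evaluates Trutschnig's measure $\zeta_1$ (2) at an empirical checkerboard copula. They proved strong consistency for a single pair at resolution $\lfloor n^s\rfloor$, $0<s<1/2$, and observed in simulations that pronounced asymmetry takes many observations to appear. Their applications involve many variables at once. In particular, they use all pairwise asymmetries among 93 bacterial taxa to single out key species.

Later theory provides consistency with several predictors (3) and the rate $n^{-1/3}$ for copulas with Lipschitz kernels (4). These results treat one response at a time. We ask how much resolution, and how many observations, are needed before *qad* can report a given network at all. Our lower bounds depend only on the network, so no regularity assumption on the population can remove them.

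Two lines of earlier work are closest to this question. The attainable matrices of symmetric coefficients have been studied for Spearman's $\rho$, related concordance measures and Kendall's $\tau$ (5–7). In voting theory, McGarvey (8) showed that every tournament is a majority relation, and Alon (9) showed that the best margin that can be guaranteed on $d$ alternatives has order $d^{-1/2}$. We borrow the formulation in terms of tournaments and margins from there. We know of no earlier bounds relating the resolution of a directed dependence measure to the size of a network.

*Networks and their margins*

For a $d$-dimensional copula with bivariate marginals $A_{ij}$, the dependence and the asymmetry at resolution $N$ are

$$q_{ij}=\zeta_1(\mathscr{CB}_N(A_{ij})),\qquad a_{ij}=q_{ij}-q_{ji},$$

where $\mathscr{CB}_N$ denotes the checkerboard approximation. On $n$ tie-free observations, *qad* computes these numbers from the empirical copula, by default with $N=\lfloor\sqrt n\rfloor$.

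By a network we mean a *tournament*: an antisymmetric $d\times d$ matrix $T$ with off-diagonal entries $\pm1$, where $T_{ij}=1$ is an arrow from $i$ to $j$. The *margin* and the *mean margin* of the asymmetries with respect to $T$ are

$$\min_{i<j}T_{ij}a_{ij}\qquad\text{and}\qquad\binom d2^{-1}\sum_{i<j}T_{ij}a_{ij}.$$

We write $\gamma_N(T)$ and $\bar\gamma_N(T)$ for their maxima over all copulas and all resolutions up to $N$. Clearly $\gamma_N(T)\le\bar\gamma_N(T)\le1$.

**Results and Discussion**

*A square-root law.* There are absolute constants $C$ and $N_1$ such that, for $N_1\le N\le d$,

$$e^{-C\sqrt{\log N\log\log N}}\sqrt{\frac Nd}\;\le\;\min_T\bar\gamma_N(T)\;\le\;20\sqrt{\frac Nd}$$

(Theorems 3.2 and 4.4). The upper bound holds for all but a fraction $e^{-d}$ of tournaments, simultaneously for all $N$. It limits every quantitative version of the consistency theorem in (1). If the true asymmetries have mean margin $\gamma$ for such a tournament, the default estimates have mean absolute error at least $\gamma-20n^{1/4}d^{-1/2}$ on every tie-free sample.

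*The critical sample size.* Fix $\delta>0$. At resolution $d^{1-\delta}$ a typical network has polynomially small mean margin. At resolution $d^{1+\delta}$, for large $d$, every network can be shown with all arrows correct and margin at least a negative power of $\log d$ (Theorem 4.6). For default *qad* applied to independent observations, the transition lies between $n=d^{2-\delta}$ and $n=d^{2+\delta}$ (Theorem 5.2). The positive half asserts the existence of a suitable population. It is not a guarantee for every population.

The construction rests on the observation that the expected absolute mean of $p$ random signs, for even $p$, changes by order $p^{-3/2}$ when their product is prescribed. An $L^1$ measure such as $\zeta_1$ therefore detects parities. We store the arrows as parities along lines, using the classical local decoding of Reed–Muller codes (10).

*An explicit hard network.* Let $T$ be the Paley tournament and $k\ge1$ an integer. On every tie-free data set with at most $d^k$ observations, Chatterjee's coefficient (11) has mean margin at most $36d^{-1/(16k+8)}$. Thus *qad* can report, with $d^{2+\delta}$ observations, a margin that this coefficient cannot report at any polynomial sample size. Strong asymmetry is expensive for *qad* too: a fixed mean margin above $3/8$ requires resolution at least $d^{c\log d}$ (Theorem 6.2). The contrast between the two measures parallels the known gap between locally decodable codes with two queries and with many queries (10, 12).

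*Nearly complete asymmetry.* For fixed $d\ge3$, resolution of order $\varepsilon^{-d}$ is necessary and sufficient to show every tournament with margin $1-\varepsilon$ (Theorem 7.2). The chain, in which the variables are strictly ranked, is a worst case. For three variables it needs resolution of order $\varepsilon^{-3}$, whereas order $\varepsilon^{-2}$ suffices for a cycle.

These results concern the size of asymmetries, not their signs alone, and our constants are too large to be informative at $d=93$. We also do not determine the resolution needed to show every tournament with a fixed margin as $d\to\infty$. For margins in $(3/8,1)$ it lies between $d^{c\log d}$ (along the Paley primes) and $C^d$. For sufficiently small fixed margins, depending on $\delta$, it is at most $\exp(d^\delta)$.

---

**Supporting information**

## 1 Outline

Section 2 fixes notation and lists the published results that we use. Section 3 proves the bound for almost all tournaments, and Section 4 constructs the copulas that match it. Section 5 passes from resolutions to samples. Sections 6 and 7 treat the Paley tournament and the chain.

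## 2 Notation and preliminaries

Throughout, $d\ge3$, $[k]=\{1,\dots,k\}$, and logarithms are natural. A *fresh* random variable is independent of all others in use. For a random element $S$ and a $[0,1]$-valued random variable $V$ put

$$\zeta(S,V)=3\int_0^1\mathbf E\,\big|\mathbf P(V\le y\mid S)-y\big|\,dy,\qquad \xi(S,V)=6\int_0^1\mathbf E\,\big(\mathbf P(V\le y\mid S)-y\big)^2\,dy.$$

If the distribution function of $(S,V)$ is a copula, these are $\zeta_1$ and the population version of Chatterjee's coefficient, which is due to Dette, Siburg and Stoimenov (13). Since $\int_0^1|\mathbf 1_{\{V\le y\}}-\mathbf 1_{\{V'\le y\}}|\,dy=|V-V'|$, we have

$$|\zeta(S,V)-\zeta(S,V')|\le3\,\mathbf E|V-V'|.\tag{S1}$$

**Definition 2.1.** An *$N$-checkerboard vector* has coordinates $U_i=(S_i-W_i)/N$, $i\in[d]$. Here each $S_i$ is uniform on $[N]$, their joint law is arbitrary, and the $W_i$ are fresh and uniform on $[0,1]$. For $i\ne j$ we set $q_{ij}=\zeta(U_i,U_j)=\zeta(S_i,U_j)$.

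**Remark 2.2.** If $X$ has uniform marginals, taking $S_i=\lceil NX_i\rceil$ gives a checkerboard vector with bivariate copulas $\mathscr{CB}_N(A_{ij})$. Hence $\gamma_N$ and $\bar\gamma_N$ are maxima over checkerboard vectors of resolution at most $N$.

This also covers data. Let $r_{li}$ be the rank of observation $l$ in variable $i$ of a tie-free data set, and let $I$ be uniform on $[n]$. The $n$-checkerboard vector with $S_i=r_{Ii}$ has the empirical copulas of (1) as its bivariate copulas. Every upper bound on $\bar\gamma_N(T)$ therefore applies to the output of *qad* at resolution $N$.

All our examples give each variable a leading digit, which the other variables try to predict, and store further information in its later digits.

**Lemma 2.3.** *Let $(Z_i,L_i)$ be uniform on $[b]\times[M]$ for each $i$, and consider the $bM$-checkerboard vector with $S_i=(Z_i-1)M+L_i$.*

*(a) Put $V_j=(Z_j-W_j')/b$ with $W_j'$ fresh and uniform on $[0,1]$. Then $|q_{ij}-\zeta(S_i,V_j)|\le1/b$.*

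*(b) Suppose that $b$ is even and $Z_i=b(1+G_i)/4+D_i$, where $(G_i,L_i)$ is uniform on $\{\pm1\}\times[M]$ and $D_i$ is fresh and uniform on $[b/2]$. With $c_{ij}=\mathbf E|\mathbf E(G_j\mid G_i,L_i)|$ we have*

$$\big|a_{ij}-\tfrac34(c_{ij}-c_{ji})\big|\le2/b.$$

*Proof.* Given $Z_j$, the variables $U_j$ and $V_j$ are independent and uniform on the same interval of length $1/b$. So $\mathbf E|U_j-V_j|=1/(3b)$, and (S1) gives (a).

In (b), given $(S_i,G_j)$, the variable $V_j$ is uniform on the half of $[0,1]$ selected by $G_j$. Therefore

$$\mathbf P(V_j\le y\mid S_i)-y=-\min(y,1-y)\,\mathbf E(G_j\mid G_i,L_i).$$

Thus $\zeta(S_i,V_j)=\frac34c_{ij}$, and (a) applies. ∎

We use the following published facts.

* **(F1) Contraction** (14; in this form 15, Lemma 26.9). For independent uniform signs $\epsilon_l$ and bounded $B\subset\mathbf R^k$, we have $\mathbf E\sup_{x\in B}\sum_l\epsilon_l|x_l|\le\mathbf E\sup_{x\in B}\sum_l\epsilon_lx_l$.
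* **(F2)** A $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$ (16, Theorem 7.3.1). By Jensen's inequality, a matrix of independent uniform signs therefore has expected norm at most $\sqrt{2\pi d}$.
* **(F3) Bounded differences** (17). If a function of $k$ independent variables changes by at most $c$ when one variable is changed, it exceeds its mean by $x>0$ with probability at most $\exp(-2x^2/(kc^2))$.
* **(F4)** The empirical distribution function of $n$ independent, identically distributed observations is more than $h$ from the true one in supremum norm with probability at most $2e^{-2nh^2}$ (18).
* **(F5) Weil's bound** (19, Theorem 5.41). Let $\chi$ be the quadratic character modulo an odd prime $d$, with $\chi(0)=0$. If $f\in\mathbb F_d[x]$ is monic and not a square, then $|\sum_x\chi(f(x))|\le(\deg f-1)\sqrt d$.

## 3 A bound for almost all tournaments

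We first isolate a quantity that does not involve the resolution. Define

$$\Psi(T)=\sup\sum_{i\ne j}T_{ij}\,|\langle u_i,v_j\rangle|\ \ge 0,$$

where $u_1,\dots,u_d,v_1,\dots,v_d$ range over the unit ball of a real Hilbert space. Dimension $2d$ suffices.

**Lemma 3.1.** *For all but a fraction $e^{-d}$ of the tournaments on $[d]$ we have $\Psi(T)\le6.1\,d^{3/2}$.*

*Proof.* Choose $T$ uniformly at random and split the sum into the parts $i<j$ and $i>j$. Within each part the signs are independent, so (F1) removes the absolute values. Completing that part to a full matrix $\epsilon$ of independent signs can only increase the expected supremum, by Jensen's inequality. Finally, $\sum_{i,j}\epsilon_{ij}\langle u_i,v_j\rangle\le d\|\epsilon\|_{\mathrm{op}}$. By (F2),

$$\mathbf E\Psi(T)\le2\sqrt{2\pi}\,d^{3/2}\le5.1\,d^{3/2}.$$

Reversing one arrow changes $\Psi$ by at most $2$. Now apply (F3) with $x=d^{3/2}$. ∎

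**Theorem 3.2.** *For all but a fraction $e^{-d}$ of the tournaments $T$ on $[d]$, the inequality $\bar\gamma_N(T)\le20\sqrt{N/d}$ holds for every $N\ge1$.*

*Proof.* Consider a checkerboard vector of resolution $N'\le N$. The functions

$$u_{i,s}=\sqrt{N'}\,\mathbf 1_{\{S_i=s\}},\qquad v_{j,y}=2(\mathbf 1_{\{U_j\le y\}}-y)$$

lie in the unit ball of $L^2$, and

$$q_{ij}=\frac32\sqrt{N'}\int_0^1\frac1{N'}\sum_{s=1}^{N'}|\langle u_{i,s},v_{j,y}\rangle|\,dy.$$

Consequently

$$\sum_{i<j}T_{ij}a_{ij}=\sum_{i\ne j}T_{ij}q_{ij}\le\tfrac32\sqrt N\,\Psi(T).$$

By Lemma 3.1 the mean margin is at most $18.3\frac d{d-1}\sqrt{N/d}$. This proves the claim for $d\ge20$. For smaller $d$ the claimed bound exceeds $1$. ∎

## 4 Checkerboard copulas from Reed–Muller codes

In this section $p\ge4$ is a power of two, $\mathbb F$ is the field with $p$ elements, $t\ge1$ is an integer, and

$$J=\binom{t+p-1}{t}\ge(p/t)^t.$$

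**Lemma 4.1.** *Let $\epsilon_1,\dots,\epsilon_p$ be independent uniform signs. There are numbers $\beta$ and $\kappa\ge p^{-3/2}/\sqrt2$, depending only on $p$, such that*

$$\mathbf E\Big(\Big|\frac1p\sum_s\epsilon_s\Big|\ \Big|\ \prod_s\epsilon_s=-\sigma\Big)=\beta+\sigma\kappa\qquad(\sigma=\pm1).$$

*Proof.* Write $\Sigma$ for the sum of all signs and $\Sigma'$ for the sum of the first $p-2$. The conditional expectation equals $p^{-1}\mathbf E[|\Sigma|(1-\sigma\prod_s\epsilon_s)]$.

For an even integer $x$ we have $\frac14(|x+2|+|x-2|-2|x|)=\mathbf 1_{\{x=0\}}$. Averaging over the last two signs gives

$$\mathbf E\Big[|\Sigma|\prod_{s\le p}\epsilon_s\Big]=\mathbf E\Big[\mathbf 1_{\{\Sigma'=0\}}\prod_{s\le p-2}\epsilon_s\Big]=-\mathbf P(\Sigma'=0),$$

because $h=(p-2)/2$ is odd. Take $\beta=\mathbf E|\Sigma|/p$ and $\kappa=\mathbf P(\Sigma'=0)/p$. The bound on $\kappa$ follows from $\binom{2h}h4^{-h}\ge1/(2\sqrt h)$. ∎

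For nonzero $v\in\mathbb F^{t+1}$, the $p^t$ lines $\omega+\mathbb Fv$ partition $\mathbb F^{t+1}$. Given $g:\mathbb F^{t+1}\to\{\pm1\}$, let $B_v(g)$ be the average over these lines of the absolute value of the mean of $g$ on the line.

**Lemma 4.2.** *We have $J\le p^t$, and there are nonzero $v_1,\dots,v_J\in\mathbb F^{t+1}$ with the following property. For every $\sigma\in\{\pm1\}^J$ there is a random function $g:\mathbb F^{t+1}\to\{\pm1\}$ such that*

$$\mathbf EB_{v_k}(g)=\beta+\sigma_k\kappa\qquad\text{for all }k\in[J].$$

*Proof.* The $J$ monomials in $t$ variables of total degree at most $p-1$ are linearly independent as functions on $\mathbb F^t$. Hence $J\le p^t$, and there are points $x_1,\dots,x_J$ at which polynomials of degree at most $p-1$ take arbitrary prescribed values. Put $v_k=(x_k,1)$.

Fix a surjective homomorphism $\psi:(\mathbb F,+)\to\{\pm1\}$. Interpolating and then homogenizing gives a form $f$ of degree $p-1$ in $t+1$ variables, possibly zero, with $\psi(f(v_k))=-\sigma_k$ for all $k$. Let $e$ be a uniformly random polynomial in $t+1$ variables of total degree at most $p-2$, and set $g=\psi\circ(f+e)$.

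Consider a line $s\mapsto\omega+sv_k$. Restriction to this line maps the polynomials $e$ linearly onto the univariate polynomials of degree at most $p-2$. The coefficient of $s^{p-1}$ in $f(\omega+sv_k)$ is $f(v_k)$. Moreover, $\sum_{s\in\mathbb F}s^m$ equals $0$ for $0\le m\le p-2$ and $1$ for $m=p-1$.

By a dimension count, the $p$ values of $f+e$ on the line are therefore uniform among all vectors with sum $f(v_k)$. So the values of $g$ on the line are uniform among all sign vectors with product $-\sigma_k$. Apply Lemma 4.1 to each line. ∎

**Construction 4.3.** Fix a map $\pi:[d]\to\{0,1,\dots,J\}$ and functions $g_1,\dots,g_d:\mathbb F^{t+1}\to\{\pm1\}$. Call $i$ a *receiver* if $\pi(i)=0$, and a *sender in group $k$* if $\pi(i)=k\ge1$. Draw $\omega\in\mathbb F^{t+1}$ and signs $\eta_0,\dots,\eta_J$, all uniformly and independently.

* A receiver $j$ has $G_j=\eta_0g_j(\omega)$ and a fresh label $L_j$, uniform on $[2p^t]$.
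* A sender $i$ in group $k$ has $G_i=\eta_k$ and the label $L_i=(\eta_0,\omega+\mathbb Fv_k)$. We identify this label with an element of $[2p^t]$ by a numbering that depends only on $k$.

Each $(G_i,L_i)$ is uniform on $\{\pm1\}\times[2p^t]$. The numbers $c_{ij}$ of Lemma 2.3 satisfy

$$c_{ij}-c_{ji}=\begin{cases}B_{v_k}(g_j)&\text{if $i$ is a sender in group $k$ and $j$ is a receiver,}\\0&\text{if both are senders or both are receivers.}\end{cases}\tag{S2}$$

Indeed, in the first case $c_{ij}=B_{v_k}(g_j)$, while $c_{ji}=0$ because $\eta_k$ is independent of $(G_j,L_j)$. For two senders both numbers are $1$ if the groups agree and $0$ otherwise. For two receivers both equal $|\mathbf EG_iG_j|$.

We always apply Lemma 2.3(b) with $b=32p^2$, so that $2/b\le p^{-3/2}/32$.

**Theorem 4.4.** *There are absolute constants $C$ and $N_1$ such that, for $N_1\le N\le d$ and every tournament $T$ on $[d]$,*

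$$\bar\gamma_N(T)\ge e^{-C\sqrt{\log N\log\log N}}\sqrt{N/d}.$$

*Proof.* We first show that, whenever $J\le d$, some vector of resolution $64p^{t+2}$ has mean margin at least

$$\tfrac1{24}\,p^{-3/2}\sqrt{J/d}.\tag{S3}$$

Apply Lemma 2.3(b) to Construction 4.3. The resolution is $2bp^t=64p^{t+2}$. Two receivers have a $2$-checkerboard copula, which is symmetric, so their asymmetry is exactly zero. For a sender $i\ne j$, the law of $(U_i,U_j)$ depends on $i$ only through its group $k$, so we may write $a_{ij}=\alpha_{kj}$. With $\Theta_{kj}=\sum_{i:\pi(i)=k}T_{ij}$ we obtain

$$\sum_{i<j}T_{ij}a_{ij}=\sum_{k=1}^J\Big(\sum_{j:\pi(j)=0}\Theta_{kj}\alpha_{kj}+\frac12\sum_{j:\pi(j)>0}\Theta_{kj}\alpha_{kj}\Big),$$

where terms with $\Theta_{kj}=0$ are omitted. By (S2) and Lemma 2.3(b), this is at least

$$\sum_{k,j}\Big(\frac34\mathbf 1_{\{\pi(j)=0\}}\Theta_{kj}B_{v_k}(g_j)-\frac2b|\Theta_{kj}|\Big).\tag{S4}$$

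Now choose the $\pi(i)$ independently, equal to $0$ with probability $1/2$ and to each $k\ge1$ with probability $1/(2J)$. Given $\pi$, draw $g_j$ from Lemma 4.2 with signs satisfying $\sigma_k\Theta_{kj}=|\Theta_{kj}|$.

Since $T_{jj}=0$, the variable $\Theta_{kj}$ is independent of $\pi(j)$. Antisymmetry gives $\sum_j\mathbf E\Theta_{kj}=0$. The terms containing $\beta$ thus cancel, and (S4) has expectation

$$\Big(\frac38\kappa-\frac2b\Big)\sum_{k,j}\mathbf E|\Theta_{kj}|\ \ge\ 0.23\,p^{-3/2}\sum_{k,j}\mathbf E|\Theta_{kj}|.$$

Let $Y$ be the difference of two independent copies of $\Theta_{kj}$. It is a sum of $d-1$ independent symmetric variables with values in $\{0,\pm1\}$. Its variance $\nu$ satisfies $\nu\ge d/(4J)\ge1/4$, and so $\mathbf EY^4\le\nu+3\nu^2\le7\nu^2$. Hölder's inequality yields

$$\mathbf E|\Theta_{kj}|\ge\tfrac12\mathbf E|Y|\ge\frac{\nu^{3/2}}{2(\mathbf EY^4)^{1/2}}\ge\tfrac1{11}\sqrt{d/J}.$$

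Summing over the $Jd$ pairs $(k,j)$ and dividing by $\binom d2$ shows that the expected mean margin is at least (S3). Some realization therefore achieves (S3).

Finally, put $\lambda=\sqrt{\log N\log\log N}$. Choose $p\in[e^\lambda,2e^\lambda)$, and let $t$ be maximal with $64p^{t+2}\le N$. For large $N$ we have $t\ge1$, $t\log t\le\lambda$ and $p^t>N/(64p^3)$. Hence $Ne^{-O(\lambda)}\le J\le N\le d$, and (S3) gives the result. ∎

To orient every arrow correctly we mix several copies of the construction. We keep their number small by sampling, as in Newman's reduction of shared randomness (20).

**Lemma 4.5.** *If $J\ge d$, every tournament on $[d]$ is shown with margin at least $p^{-3/2}/10$ by a checkerboard vector of resolution $2^{13}p^{t+5}\lceil\log d\rceil$.*

*Proof.* Choose the parameters of Construction 4.3 at random. Independently for each $i$, let $\pi(i)$ be $0$ or $i$ with equal probability. Independently of $\pi$, draw $g_j$ from Lemma 4.2 with $\sigma_k=T_{kj}$ for $k\in[d]\setminus\{j\}$ and the other signs arbitrary. By (S2), the variable $T_{ij}(c_{ij}-c_{ji})\in[-1,1]$ has expectation

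$$\tfrac14T_{ij}\big((\beta+T_{ij}\kappa)-(\beta+T_{ji}\kappa)\big)=\kappa/2.$$

Repeat this choice $R=128p^3\lceil\log d\rceil$ times independently. By (F3), the average for a given pair is below $\kappa/4$ with probability at most $\exp(-R\kappa^2/32)\le d^{-2}$. We can therefore fix $R$ choices for which all these averages are at least $\kappa/4$.

Select one of the $R$ constructions uniformly at random and append its index to every label. The pairs $(G_i,L_i)$ remain uniform, now with $M=2p^tR$. The new $c_{ij}$ is the average of the $R$ old ones. Lemma 2.3(b) gives margin at least $\frac3{16}\kappa-\frac2b\ge p^{-3/2}/10$ at resolution $bM$. ∎

**Theorem 4.6.** *For every $\delta>0$ there is $c_\delta>0$ such that, for all sufficiently large $d$ and every tournament $T$ on $[d]$:*

*(a) $\gamma_N(T)\ge(\log d)^{-2-3/\delta}$ if $N\ge d^{1+\delta}$;*

*(b) $\gamma_N(T)\ge c_\delta$ if $N\ge\exp(d^\delta)$.*

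*Proof.* For (a), put $\lambda=\log d$, choose $p\in[\lambda^{1+2/\delta},2\lambda^{1+2/\delta})$, and let $t=\lceil\delta\lambda/(2\log\lambda)\rceil$. For large $d$ we have $t\le\lambda$, so $J\ge(p/t)^t\ge\lambda^{2t/\delta}\ge d$. The resolution in Lemma 4.5 is $d^{1+\delta/2+o(1)}$, and the margin is at least $\lambda^{-3/2-3/\delta}/30$.

For (b), fix $p$ with $1/(p-1)<\delta$ and let $t=\lceil p\,d^{1/(p-1)}\rceil$. Then $J=\binom{t+p-1}{p-1}\ge(t/p)^{p-1}\ge d$, and the logarithm of the resolution is $O_p(d^{1/(p-1)})$. ∎

## 5 Samples at the default resolution

The default $N=\lfloor\sqrt n\rfloor$ lies outside the range of the consistency theorem in (1), so we prove the estimate that we need directly.

**Lemma 5.1.** *Let $\hat q_{ij}$ be the default qad estimates from $n$ independent copies of an $N_0$-checkerboard vector. With probability at least $1-2d^{-2}$,*

$$\max_{i\ne j}|\hat q_{ij}-q_{ij}|\le30N_0\sqrt{\frac{\log d}n}+2n^{-1/4}.$$

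*Proof.* Denote the observations by $X_{li}$. Put $h=\sqrt{2\log d/n}$ and

$$\Delta=h+1/n+1/N\le5\sqrt{\log d/n}.$$

By (F4), outside an event of probability at most $2d^{-3}$ we have $|r_{li}/n-X_{li}|\le h$ for all $l,i$.

For fixed data, form the vector of Remark 2.2 with its random index $I$, and let $\hat S_i\in[N]$ be the stripe containing its $i$-th coordinate. When the rank bound holds, every point of this stripe is within $\Delta$ of $X_{Ii}$. By (S1), $\hat q_{ij}$ is then within $3\Delta$ of

$$\zeta(\hat S_i,X_{Ij})=\frac3N\sum_{s=1}^N\int_0^1\Big|\sum_lw_{sl}\mathbf 1_{\{X_{lj}\le y\}}-y\Big|\,dy.$$

The weights $w_{sl}=\mathbf P(I=l\mid\hat S_i=s)$ depend only on column $i$ of the data. They satisfy $\sum_lw_{sl}=1$ and $\sum_sw_{sl}=N/n$.

Let $K(x,y)=\mathbf P(U_j\le y\mid U_i=x)$ and

$$E_{ij}=\frac1N\sum_s\int_0^1\Big|\sum_lw_{sl}\big(\mathbf 1_{\{X_{lj}\le y\}}-K(X_{li},y)\big)\Big|\,dy.$$

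Condition on column $i$ only. Each inner sum has independent centered terms and variance at most $N/(4n)$, so $E_{ij}$ has mean at most $\frac12n^{-1/4}$. Changing one $X_{lj}$ changes $E_{ij}$ by at most $1/n$. By (F3), we have $E_{ij}\le\frac12n^{-1/4}+h$ for all $i\ne j$ outside an event of probability at most $d^{-2}$.

Suppose that neither exceptional event occurs. If $x$ lies in stripe $s$ and is more than $\Delta$ from all points $k/N_0$ with $0<k<N_0$, then $K(X_{li},\cdot)=K(x,\cdot)$ whenever $w_{sl}>0$. The remaining $x$ have measure at most $2(N_0-1)\Delta$. Altogether,

$$|\hat q_{ij}-q_{ij}|\le3\Delta+3E_{ij}+6(N_0-1)\Delta\le6N_0\Delta+\tfrac32n^{-1/4}.\qquad∎$$

**Theorem 5.2.** *Fix $\delta>0$ and use qad with $N=\lfloor\sqrt n\rfloor$.*

*(a) For all but a fraction $e^{-d}$ of the tournaments on $[d]$, every tie-free data set with $n\le d^{2-\delta}$ observations yields mean margin at most $20d^{-\delta/4}$.*

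*(b) For sufficiently large $d$ and every tournament on $[d]$, there is an absolutely continuous copula with the following property. For each $n\ge d^{2+\delta}$, a sample of $n$ independent observations yields margin at least $(\log d)^{-3-9/\delta}$ with probability at least $1-2d^{-2}$.*

*Proof.* Part (a) follows from Theorem 3.2 and Remark 2.2. For (b), Theorem 4.6(a) with $\delta/3$ supplies a checkerboard vector with $N_0\le\lceil d^{1+\delta/3}\rceil$ and margin at least $(\log d)^{-2-9/\delta}$. The error in Lemma 5.1 is $O(d^{-\delta/6}\sqrt{\log d}+d^{-1/2})$, which is negligible in comparison. ∎

## 6 The Paley tournament

Let $d\equiv3\pmod4$ be prime. The Paley tournament is $T_{ij}=\chi(j-i)$, with $\chi$ as in (F5). The second-moment step in the next proof is the argument behind the Johnson bound for codes.

**Lemma 6.1.** *Let $k\ge1$ be an integer. On a probability space, let $P_1,\dots,P_d$ be integral operators whose kernels are symmetric, take values in $[0,d^k]$, and integrate to $1$ in each variable. For measurable functions $g_1,\dots,g_d$ with $|g_j|\le1$, the Paley tournament satisfies*

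$$x:=\frac1{d^2}\sum_{i,j}T_{ij}\langle g_j,P_ig_j\rangle\le\frac32\,d^{-1/(16k+8)}.$$

*Proof.* Put $\ell=4k+2$. If $\ell>\sqrt d$, the right-hand side exceeds $1$ and there is nothing to prove. Assume $\ell\le\sqrt d$.

Let $w=(i_1,\dots,i_\ell)$ be uniform on $[d]^\ell$. Write $\tau_j(w)=\prod_mT_{i_mj}$ and $\rho=2\sqrt\ell\,d^{-1/4}$. We claim that, for every fixed $z\in[-1,1]^d$,

$$\theta:=\mathbf P\Big(\frac1d\sum_j\tau_j(w)z_j>\rho\Big)\le\rho\,d^{-k}.\tag{S5}$$

Let $w'$ be an independent copy of $w$. By (F5),

$$\Big|\frac1d\sum_j\tau_j(w)\tau_j(w')\Big|\le\frac{2\ell}{\sqrt d}=\frac{\rho^2}2,$$

unless every symbol occurs an even number of times in $(w,w')$. A union bound over pairings of the $2\ell$ positions shows that this exception has probability at most $(2\ell-1)!!\,d^{-\ell}\le(\ell/d)^\ell\le d^{-\ell/2}$.

If $B$ is the event in (S5), the Cauchy–Schwarz inequality gives

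$$\rho^2\theta^2\le\frac1d\sum_j\big(\mathbf E[\mathbf 1_B\tau_j(w)]\big)^2\le\frac{\rho^2\theta^2}2+d^{-\ell/2}.$$

Hence $\theta\le\sqrt2\,d^{-k-1/2}/\rho\le\rho\,d^{-k}$, which proves (S5).

The operators $Q_j=d^{-1}\sum_iT_{ij}P_i$ are self-adjoint, and $x=d^{-1}\sum_j\langle g_j,Q_jg_j\rangle$. Since $\ell$ is even and $\|g_j\|_2\le1$, Jensen's inequality for their spectral measures gives

$$x^\ell\le\frac1d\sum_j\langle g_j,Q_j^\ell g_j\rangle=\mathbf E\iint K_w(\omega,\omega')\,\Phi(w,\omega,\omega')\,d\omega\,d\omega'.$$

Here the integrals are over the given probability space, $K_w$ is the kernel of $P_{i_1}\cdots P_{i_\ell}$, and

$$\Phi(w,\omega,\omega')=\frac1d\sum_j\tau_j(w)g_j(\omega)g_j(\omega')\le1.$$

The kernel $K_w$ again takes values in $[0,d^k]$ and has total integral $1$. Use $\Phi\le\rho+\mathbf 1_{\{\Phi>\rho\}}$, bound $K_w$ by $d^k$ in the second term, and apply (S5) for each fixed $(\omega,\omega')$. This yields $x^\ell\le2\rho=4\sqrt\ell\,d^{-1/4}$. Finally, $(4\sqrt\ell)^{1/\ell}\le3/2$ for $\ell\ge6$. ∎

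For tie-free data with $n\ge2$, Chatterjee's coefficient (11) is

$$\hat\xi_{ij}=1-\frac3{n^2-1}\sum_{\{l,l'\}}|r_{lj}-r_{l'j}|,$$

where the sum runs over the $n-1$ pairs of observations that are adjacent in the order of variable $i$.

**Theorem 6.2.** *Let $T$ be the Paley tournament and $k\ge1$ an integer.*

*(a) If $N\le d^k$, then $\bar\gamma_N(T)\le\frac38+27d^{-1/(16k+8)}$.*

*(b) For every tie-free data set with $2\le n\le d^k$, the asymmetries $\hat\xi_{ij}-\hat\xi_{ji}$ have mean margin at most $36d^{-1/(16k+8)}$.*

*In particular, for each $\eta\in(0,1)$ there is $c>0$ such that, for large $d$, mean margin $3/8+\eta$ in (a) requires $N\ge d^{c\log d}$, and mean margin $\eta$ in (b) requires $n\ge d^{c\log d}$.*

*Proof.* (a) Take a checkerboard vector of resolution $N'\le N$. Conditional expectation given $S_i$ is an operator $P_i$ with kernel $N'\mathbf 1_{\{S_i(\omega)=S_i(\omega')\}}$. With $g_{j,y}=\mathbf 1_{\{U_j\le y\}}-y$ we have

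$$\xi_{ij}:=\xi(S_i,U_j)=6\int_0^1\langle g_{j,y},P_ig_{j,y}\rangle\,dy.$$

Since $d^2/\binom d2\le3$, Lemma 6.1 bounds the mean margin of $\xi_{ij}-\xi_{ji}$ by $27d^{-1/(16k+8)}$.

It remains to compare $\xi_{ij}$ with $q_{ij}$. The variable $Y=P_ig_{j,y}$ is centered and lies in $[-y,1-y]$, so

$$\mathbf EY^2\le(1-y)\mathbf EY_++y\,\mathbf EY_-=\tfrac12\mathbf E|Y|.$$

Also $3|Y|-6Y^2\le3/8$ pointwise. Thus $0\le q_{ij}-\xi_{ij}\le3/8$, and the two asymmetries differ by at most $3/8$.

(b) Give $[n]$ the uniform measure. Let $P_i$ be the random walk that moves to each neighbor in the order of variable $i$ with probability $1/2$, and stays at either end with probability $1/2$. Its kernel is symmetric and at most $n$. For $g_{j,y}(l)=\mathbf 1_{\{r_{lj}\le ny\}}$,

$$\sum_{\{l,l'\}}|r_{lj}-r_{l'j}|=2n^2\int_0^1\big(\|g_{j,y}\|_2^2-\langle g_{j,y},P_ig_{j,y}\rangle\big)\,dy.$$

The norm does not depend on $j$. Up to an additive constant common to all pairs, $\hat\xi_{ij}$ therefore equals

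$$\frac{6n^2}{n^2-1}\int_0^1\langle g_{j,y},P_ig_{j,y}\rangle\,dy.$$

The prefactor is at most $8$, and Lemma 6.1 gives (b).

The last assertion follows by taking the least admissible $k$ and solving each inequality for $k$. ∎

## 7 Chains with nearly complete asymmetry

Put $\phi(v)=\int_0^v\min(y,1-y)\,dy$. This function is increasing and $\frac12$-Lipschitz on $[0,1]$.

**Lemma 7.1.** *If $V$ is uniform on $[0,1]$ and $m$ is its smallest conditional median given $S$, then*

$$\mathbf E|\phi(V)-\phi(m)|\le\frac{1-\zeta(S,V)}6.$$

*Proof.* Write $K=\mathbf P(V\le y\mid S)$. Since $\mathbf EK=y$,

$$\begin{aligned}2y(1-y)-\mathbf E|K-y|&=2\,\mathbf E\min\{(1-y)K,\ y(1-K)\}\\&\ge2\phi'(y)\,\mathbf E\min(K,1-K).\end{aligned}$$

The last expectation equals $\mathbf E|\mathbf 1_{\{V\le y\}}-\mathbf 1_{\{m\le y\}}|$. Multiply by $3$ and integrate over $y$. ∎

The upper bound below extends the map $x\mapsto ax\bmod1$ from Example 5.3 of (1) to several variables. The last step of the lower bound is a form of Shannon's lower bound in rate distortion theory.

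**Theorem 7.2.** *Let $N\ge1$.*

*(a) If every vertex of $T$ has at most $D$ outgoing arrows, then $1-\gamma_N(T)\le3/\lfloor N^{1/(D+1)}\rfloor$. One can always take $D=d-1$.*

*(b) For the chain, given by $T_{ij}=1$ whenever $i<j$, we have $1-\gamma_N(T)\ge N^{-1/d}/(8d)$.*

*Proof.* (a) Let $b=\lfloor N^{1/(D+1)}\rfloor$, and let $Z_1,\dots,Z_d$ be independent and uniform on $[b]$. Let $L_i$ list the $Z_j$ with $T_{ij}=1$, padded with fresh uniform digits to length $D$. We use Lemma 2.3(a).

Suppose $T_{ij}=1$. Then $V_i$ is independent of $S_j$, so $\zeta(S_j,V_i)=0$. If $V_j'$ is a conditionally independent copy of $V_j$ given $Z_j$, then (S1) gives

$$\zeta(S_i,V_j)=\zeta(Z_j,V_j)=\zeta(V_j',V_j)\ge\zeta(V_j',V_j')-1/b=1-1/b.$$

Hence $a_{ij}\ge1-3/b$.

(b) Suppose a vector of resolution $N'\le N$ has margin at least $1-\varepsilon$, with $\varepsilon>0$. Then $q_{ij}\ge1-\varepsilon$ and $q_{ji}\le\varepsilon$ for $i<j$. We show that its law is close both to a measure on $N'$ points and to the uniform law on $[0,1]^d$.

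For $i\le j$, let $m_{ij}=m_{ij}(S_i)$ be the smallest conditional median of $U_j$ given $S_i$. Then

$$\mathbf E|\phi(U_j)-\phi(m_{ij})|\le\varepsilon/6\qquad(i\le j).\tag{S6}$$

For $i<j$ this is Lemma 7.1. For $i=j$ the left-hand side does not depend on $i$. It is at most $\mathbf E|\phi(U_2)-\phi(m_{12})|$, because the stripe midpoint $m_{22}$ is a median of $U_2$ given $(S_1,S_2)$.

Define

$$F(u)=\min_{s\in[N']}\sum_{j=1}^d|\phi(u_j)-\phi(m_{1j}(s))|.$$

Let $Y_1,\dots,Y_d$ be fresh and uniform on $[0,1]$, and put

$$H_i=\mathbf EF(Y_1,\dots,Y_{i-1},U_i,\dots,U_d).$$

Then $H_1\le d\varepsilon/6$ by (S6), and $H_d=\mathbf EF(Y)$.

To compare $H_i$ with $H_{i+1}$, replace $U_j$ by $m_{i+1,j}$ for all $j>i$ in both expectations. By (S6) this costs at most $2(d-i)\varepsilon/6$ in total. Given $S_{i+1}$ and $Y_1,\dots,Y_{i-1}$, what remains is a $\frac12$-Lipschitz function of the $i$-th coordinate. Integrating by parts, exchanging $U_i$ for $Y_i$ costs at most

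$$\frac12\int_0^1\mathbf E|\mathbf P(U_i\le y\mid S_{i+1})-y|\,dy=\frac{q_{i+1,i}}6\le\frac\varepsilon6.$$

Summing over $i<d$ gives

$$\mathbf EF(Y)\le(d^2+d-1)\varepsilon/6\le d^2\varepsilon/4.$$

Set $\theta=4/(d\varepsilon)$. The substitution $x_j=\phi(u_j)$ and Jensen's inequality give, respectively,

$$N\Big(\frac2\theta\Big)^d\ge\int_{[0,1]^d}e^{-\theta F(u)}\prod_j\phi'(u_j)\,du\ge\exp\Big(-\theta\,\mathbf EF(Y)+d\int_0^1\log\phi'(y)\,dy\Big).$$

Here $\theta\,\mathbf EF(Y)\le d$ and $\int_0^1\log\phi'=-1-\log2$. Therefore $N\ge(e^2d\varepsilon)^{-d}\ge(8d\varepsilon)^{-d}$, which proves (b). ∎
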